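# Robust Interpolation of Passive Systems with an Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z(s)$ be a strictly passive rational transfer function whose optimal passivity radius is $\Xi/2$. For $0<\xi<\Xi$, Benner, Goyal and Van Dooren constructed low order interpolants with passivity radius at least $\xi/2$, using shifted spectral zeros and without an error bound. We obtain the same radius for arbitrary self-conjugate right tangential data in the open right half plane, and we bound the error. If some stable model of degree $k$, passive or not, has $H_2$ error $\varepsilon$, then we construct a port-Hamiltonian interpolant of order $k$ with radius at least $\xi/2$ and with $H_2$ and $H_\infty$ errors $O(\varepsilon^{1-\xi/\Xi})$. The constant depends only on $\xi$, $\Xi$ and a Lyapunov bound $\Gamma$ for the impulse response. Uniformly over systems with bounded $\Gamma$, no reduction method achieves a larger exponent. We also give a balanced variant, and we show that the worst-case $H_\infty$ rate for the full radius $\Xi/2$ is logarithmic.

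**Novelty statement.**

- We add free interpolation points and an a priori error bound to the robustness guarantee of parameterized interpolation.
- We determine the worst-case error exponent when a fraction of the optimal passivity radius must be kept.

## 1 Introduction

This paper is concerned with real continuous-time systems
$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\tag{1.1}$$
with $n\ge1$ states, $m$ inputs and $m$ outputs. The model $\mathcal M:=\{A,B,C,D\}$ is assumed minimal and strictly passive, and its transfer function is $Z(s)=C(sI-A)^{-1}B+D$. We look for models of lower order that are accurate and that stay passive when their coefficients are perturbed.

Antoulas [1] and Sorensen [11] showed that interpolation at spectral zeros preserves passivity. Fanizza et al. [5] connected this with analytic interpolation under a degree constraint. Benner, Goyal and Van Dooren [2, Theorem 6] added robustness by applying the method to a shifted system $Z_\xi(s)$. For every $\xi\in(0,\Xi)$ their interpolant has passivity radius at least $\xi/2$, where $\Xi/2$ is the optimal radius of $Z(s)$ found in [10]. The points are selected heuristically from a finite set, and the errors reported in [2] are far from optimal.

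Passivity can also be preserved at arbitrary points, by projecting with respect to a Hamiltonian [8]. Error bounds for passive reduction have been given in terms of spectral factors [4] and of the characteristic values of balancing methods [3, 9]. Applying such methods to $Z_\xi(s)$ secures a radius, but the bounds then refer to the shifted system. To our knowledge, the resulting accuracy has not been related to the best unconstrained approximation of $Z(s)$ itself.

With constants that depend on $\xi$, $\Xi$ and the amplitude $\Gamma$ defined in Section 2, we prove the following.

1. For $0<\xi<\Xi$, any $k$ self-conjugate right tangential conditions in the open right half plane can be met at order $k$ with radius at least $\xi/2$. The error is $O(\varepsilon^{1-\xi/\Xi})$, where $\varepsilon$ is the least squares error attached to the data (Theorem 4). The $H_2$ error of any stable model of degree $k$ can serve as $\varepsilon$ (Corollary 1).
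2. A balanced variant has the same radius and an $H_\infty$ error $O(\sum_{j>k}\sigma_j^{1-\xi/\Xi})$, where the $\sigma_j$ are the ordinary Hankel singular values of $Z(s)$ (Theorem 5).
3. The exponent $1-\xi/\Xi$ is optimal in the worst case, among all models of bounded order with that radius (Theorem 6). For $\xi=\Xi$ no power law holds, but a logarithmic $H_\infty$ bound does if interpolation is dropped (Corollary 2).

The method of [2] matches $2k$ conditions at points dictated by $Z(s)$, whereas we guarantee $k$ conditions at points chosen by the user. Remarks 2 and 3 discuss further conditions.

We write $M\succ0$ ($M\succeq0$) for a positive definite (semi-definite) matrix. The $H_2$ norm is the $L_2$ norm of the impulse response, measured in the Frobenius norm. Section 2 recalls the passivity radius. Section 3 constructs the certificate on which the interpolants of Section 4 are based. Section 5 treats the choice of the projection, Section 6 proves optimality, and Section 7 concludes.

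## 2 Passive systems and the passivity radius

For a symmetric matrix $X$, let
$$\mathcal W(X,\mathcal M):=\begin{bmatrix}-A^{\mathsf T}X-XA&C^{\mathsf T}-XB\\ C-B^{\mathsf T}X&D^{\mathsf T}+D\end{bmatrix}.$$

**Definition 1.** A model is *passive* if $\mathcal W(X,\mathcal M)\succeq0$ for some $X\succ0$, called a *certificate*. It is *strictly passive* if the inequality can be made strict. Its *passivity radius* is the infimum of $\|\Delta\|_2$ over the perturbations $\Delta$ of $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ that destroy passivity.

For minimal models this is the usual passivity of $Z(s)$, by the Kalman–Yakubovich–Popov lemma [2, Theorem 1]. A model with certificate $I$ is a *normalized port-Hamiltonian* model. Our results hold for real and for complex perturbations.

The shifted model and its transfer function are
$$\mathcal M_\xi:=\{A_\xi,B,C,D-\tfrac\xi2I\},\qquad A_\xi:=A+\tfrac\xi2I,\qquad Z_\xi(s)=Z(s-\tfrac\xi2)-\tfrac\xi2I,$$
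and we have
$$\mathcal W(X,\mathcal M_\xi)=\mathcal W(X,\mathcal M)-\xi\operatorname{diag}(X,I).\tag{2.1}$$

**Theorem 1** (Mehrmann and Van Dooren [10]). *Let $\mathcal M$ be minimal and strictly passive. Then the optimal shift $\Xi:=\sup\{\xi\mid\mathcal M_\xi\text{ is strictly passive}\}$ is positive and finite, and $\mathcal M_\Xi$ has a certificate $X_\Xi\succ0$. The largest passivity radius of a realization of $Z(s)$ is $\Xi/2$.*

We need two standard facts about the radius.

**Lemma 1.** *Let $\xi>0$ and let $\mathcal M$ be any model, minimal or not.*

*(i) If $X=T^{\mathsf T}T\succ0$ is a certificate for $\mathcal M_\xi$, then $\mathcal M_T:=\{TAT^{-1},TB,CT^{-1},D\}$ is a normalized port-Hamiltonian model with passivity radius at least $\xi/2$.*

*(ii) If $\mathcal M$ has passivity radius at least $\xi/2$, then the eigenvalues of $A$ have real part at most $-\xi/2$.*

*Proof.* (i) By (2.1) and a congruence, $\mathcal W(I,\mathcal M_T)\succeq\xi I$. A perturbation $\Delta$ changes this matrix by at most $2\|\Delta\|_2$ in norm.

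(ii) For $0\le t<\xi/2$, the matrix $A+tI$ belongs to a passive model, so it has no eigenvalue in the open right half plane. ∎

A bound with a fractional exponent requires a measure of the size of $Z(s)$.

**Definition 2.** The *amplitude* $\Gamma>0$ of $Z(s)$ is given by
$$\Gamma^2:=\min\{\operatorname{tr}(B^{\mathsf T}YB)\mid Y\succeq C^{\mathsf T}C,\ A^{\mathsf T}Y+YA+\Xi Y\preceq0\}.\tag{2.2}$$

This number is the same for all minimal realizations. The matrix $\|CX_\Xi^{-1/2}\|_2^2X_\Xi$ is feasible, so $\Gamma\le\|B\|_F\|C\|_2$ in the optimally robust coordinates where $X_\Xi=I$.

Every feasible $Y$ satisfies $e^{A^{\mathsf T}t}Ye^{At}\preceq e^{-\Xi t}Y$. Hence, for every real matrix $F$ with $n$ rows,
$$\|Ce^{At}F\|_F^2\le e^{-\Xi t}\operatorname{tr}(F^{\mathsf T}YF),\qquad \operatorname{tr}(PY)\le\operatorname{tr}(B^{\mathsf T}YB)/\Xi,\tag{2.3}$$
where $P\succ0$ is the controllability Gramian of $\mathcal M$. The second inequality shows that the minimum in (2.2) is attained. From now on, $Y$ denotes a minimizer.

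## 3 A certificate comparable to a Gramian

We fix $\xi\in(0,\Xi)$ and put
$$\theta:=\xi/\Xi,\qquad\mu:=\Xi-\xi,\qquad Q_\xi:=\int_0^\infty e^{\xi t}e^{A^{\mathsf T}t}C^{\mathsf T}Ce^{At}\,dt.$$
The same integral with $\xi=0$ is the ordinary observability Gramian $Q_0$. The exponent $1-\theta$ comes from the following inequality, which is in the spirit of Hadamard's three lines theorem.

**Lemma 2.** *For every real matrix $F$ with $n$ rows,*
$$\operatorname{tr}(F^{\mathsf T}Q_\xi F)\le\frac1{1-\theta}\left(\frac{\operatorname{tr}(F^{\mathsf T}YF)}{\Xi}\right)^{\theta}\big(\operatorname{tr}(F^{\mathsf T}Q_0F)\big)^{1-\theta}.$$

*Proof.* Let $f(t):=\|Ce^{At}F\|_F^2$, $q:=\int_0^\infty f$ and $y:=\operatorname{tr}(F^{\mathsf T}YF)/\Xi$. We may assume $q>0$. By (2.3), the tail $\phi(t):=\int_t^\infty f$ is at most $\min(q,ye^{-\Xi t})$. In particular $q\le y$, so $q=ye^{-\Xi t_0}$ for some $t_0\ge0$. Using Fubini's theorem and splitting the integral at $t_0$, we get
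$$\int_0^\infty e^{\xi t}f\,dt=q+\xi\int_0^\infty e^{\xi t}\phi\,dt\le qe^{\xi t_0}+\frac{\xi}{\Xi-\xi}\,qe^{\xi t_0}=\frac{q\,(y/q)^\theta}{1-\theta}.\qquad∎$$

Next we construct a certificate for $\mathcal M_\xi$ that is comparable to $Q_\xi$. The advantage of small certificates in model reduction was observed in [3, 4]. We use a classical result of linear-quadratic control.

**Theorem 2** (see [13]). *Let $A_\xi$ be asymptotically stable, let $w(x,u)$ be a real quadratic form, and consider $\dot x=A_\xi x+Bu$ with $u\in L_2(0,\infty)$. Suppose there is $\eta>0$ such that $\int_0^\infty w\,dt\ge\eta\|u\|_{L_2}^2$ whenever $x(0)=0$. Then the associated algebraic Riccati equation has a symmetric stabilizing solution $X$, and*
$$x(0)^{\mathsf T}Xx(0)=\sup_u\Big(-\int_0^\infty w\,dt\Big),\qquad 2x^{\mathsf T}X(A_\xi x+Bu)\le w(x,u)\quad\text{for all }x,u.$$

By (2.1) we have $\mathcal W(X_\Xi,\mathcal M_\xi)\succeq\mu\operatorname{diag}(X_\Xi,I)$, so $A_\xi$ is indeed asymptotically stable. Define
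$$\gamma:=\|C(sI-A_\xi)^{-1}B\|_{H_\infty},\qquad c:=\frac{\mu}{\gamma(2\gamma+\mu)},\qquad\kappa:=1+\frac{2\gamma}{\mu}.$$
It follows from (2.3) that $\gamma\le\int_0^\infty\Gamma e^{-\mu t/2}dt=2\Gamma/\mu$, and therefore
$$\kappa\le1+\frac{4\Gamma}{(\Xi-\xi)^2}.\tag{3.1}$$

**Theorem 3.** *There is a matrix $X\succ0$ such that*
$$\mathcal W(X,\mathcal M_\xi)\succeq\operatorname{diag}(c\,C^{\mathsf T}C,0)\qquad\text{and}\qquad X\preceq c\kappa^2Q_\xi.\tag{3.2}$$
*It is the stabilizing solution of*
$$A_\xi^{\mathsf T}X+XA_\xi+c\,C^{\mathsf T}C+(C^{\mathsf T}-XB)(D^{\mathsf T}+D-\xi I)^{-1}(C-B^{\mathsf T}X)=0.\tag{3.3}$$

*Proof.* Take $w(x,u):=2u^{\mathsf T}(Cx+Du)-\xi\|u\|^2-c\|Cx\|^2$. Along a trajectory of $\dot x=A_\xi x+Bu$, write $Cx=y_0+y_1$, where $y_0$ is the free response and $y_1$ the forced response. Let $p:=\|y_0\|_{L_2}$ and $q:=\|u\|_{L_2}$. Then $p^2=x(0)^{\mathsf T}Q_\xi x(0)$ and $\|y_1\|_{L_2}\le\gamma q$.

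Integrating $\mathcal W(X_\Xi,\mathcal M_\xi)\succeq\operatorname{diag}(0,\mu I)$ along the forced trajectory gives
$$\int_0^\infty\big(2u^{\mathsf T}(y_1+Du)-\xi\|u\|^2\big)dt\ge\mu q^2.$$
Consequently
$$-\int_0^\infty w\,dt\le2pq-\mu q^2+c(p+\gamma q)^2=cp^2+2(1+c\gamma)pq-(\mu-c\gamma^2)q^2,$$
where
$$1+c\gamma=\frac{2(\gamma+\mu)}{2\gamma+\mu},\qquad\mu-c\gamma^2=\frac{\mu(\gamma+\mu)}{2\gamma+\mu}>0.$$
Setting $p=0$ verifies the hypothesis of Theorem 2. That theorem gives (3.3) and the first inequality in (3.2). Maximizing over $q$ gives the second one:
$$x(0)^{\mathsf T}Xx(0)\le\Big(c+\frac{(1+c\gamma)^2}{\mu-c\gamma^2}\Big)p^2=c\Big(1+\frac{4\gamma(\gamma+\mu)}{\mu^2}\Big)p^2=c\kappa^2p^2.$$
Finally, $A_\xi^{\mathsf T}X+XA_\xi+cC^{\mathsf T}C\preceq0$ implies $X\succeq cQ_\xi$, and $Q_\xi\succ0$ by observability. ∎

**Remark 1.** The matrix $X$ can be computed from the stable deflating subspace of the shifted pencil of [2], after inserting $-cC^{\mathsf T}C$ in its $(2,2)$ block. Neither $Y$ nor $\Gamma$ is needed for this.

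## 4 Robust interpolants with an error bound

Let $X$ be as in Theorem 3. For $V\in\mathbb R^{n\times\hat n}$ of full column rank, we use the structure-preserving projection of [8] and [2, Section 6]:
$$\hat X:=V^{\mathsf T}XV,\qquad\hat{\mathcal M}=\{\hat A,\hat B,\hat C,D\}:=\{\hat X^{-1}V^{\mathsf T}XAV,\ \hat X^{-1}V^{\mathsf T}XB,\ CV,\ D\}.\tag{4.1}$$
The shift enters through $X$ only. The subspace will be built from the unshifted system.

**Definition 3.** *Interpolation data of size $k$* consist of matrices $R\in\mathbb R^{k\times k}$ and $W\in\mathbb R^{m\times k}$ that form an observable pair, where the spectrum of $R$ lies in the open right half plane. We attach to them the unique solution $V_0$ of
$$AV_0+BW=V_0R\tag{4.2}$$
and the *least squares error*
$$\varepsilon(R,W):=\min_{K\in\mathbb R^{m\times k}}\|Z(s)-D-K(sI+R^{\mathsf T})^{-1}W^{\mathsf T}\|_{H_2}.$$

An eigenpair $Rr=\lambda r$ represents the point $\lambda$ and the direction $Wr$. Every self-conjugate set of distinct points in the open right half plane, with nonzero directions, can be written in this form.

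The equation $R^{\mathsf T}S+SR=W^{\mathsf T}W$ has a solution $S\succ0$. Replacing $(R,W)$ by $(S^{1/2}RS^{-1/2},WS^{-1/2})$ preserves the points, the directions, the range of $V_0$ and $\varepsilon(R,W)$. We may therefore assume that
$$R+R^{\mathsf T}=W^{\mathsf T}W.\tag{4.3}$$

The next lemma collects identities known from pseudo-optimal reduction and the ADI iteration [14, 15]. We prove them in the form needed here.

**Lemma 3.** *Assume (4.2) and (4.3), and put $B_\perp:=B-V_0W^{\mathsf T}$ and $\Theta(s):=I-W(sI+R^{\mathsf T})^{-1}W^{\mathsf T}$. Then $\Theta(\imath\omega)$ is unitary for real $\omega$, and $\Theta(\lambda)Wr=0$ whenever $Rr=\lambda r$. Moreover,*
$$(sI-A)^{-1}B=V_0(sI+R^{\mathsf T})^{-1}W^{\mathsf T}+(sI-A)^{-1}B_\perp\Theta(s),\tag{4.4}$$
$$B_\perp B_\perp^{\mathsf T}=BB^{\mathsf T}+AV_0V_0^{\mathsf T}+V_0V_0^{\mathsf T}A^{\mathsf T},\tag{4.5}$$
$$\operatorname{tr}(B_\perp^{\mathsf T}Q_0B_\perp)=\varepsilon(R,W)^2.\tag{4.6}$$

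*Proof.* By (4.3), $\Theta(s)^{-1}=I+W(sI-R)^{-1}W^{\mathsf T}=\Theta(-s)^{\mathsf T}$, so $\Theta(\imath\omega)$ is unitary. If $Rr=\lambda r$, then $W^{\mathsf T}Wr=(\lambda I+R^{\mathsf T})r$, and hence $\Theta(\lambda)Wr=0$.

Equations (4.2) and (4.3) give $(sI-A)V_0=V_0(sI+R^{\mathsf T})+B_\perp W$. Multiplying on the right by $(sI+R^{\mathsf T})^{-1}W^{\mathsf T}$ turns the right hand side into $B-B_\perp\Theta(s)$, which proves (4.4). To obtain (4.5), expand $B_\perp B_\perp^{\mathsf T}$ and substitute $BW=V_0R-AV_0$ and (4.3).

Finally, (4.3) gives $(sI+R^{\mathsf T})^{-1}W^{\mathsf T}\Theta(s)^{-1}=(sI-R)^{-1}W^{\mathsf T}$. Together with (4.4), this yields
$$\big(Z(s)-D-K(sI+R^{\mathsf T})^{-1}W^{\mathsf T}\big)\Theta(s)^{-1}=C(sI-A)^{-1}B_\perp+(CV_0-K)(sI-R)^{-1}W^{\mathsf T}.$$
The first term on the right is stable and the second is antistable, so they are orthogonal on the imaginary axis. The norm is minimal for $K=CV_0$, which proves (4.6). ∎

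We can now state the main result.

**Theorem 4.** *Let $\mathcal M$ be minimal and strictly passive, let $\xi\in(0,\Xi)$ and $\theta=\xi/\Xi$, and let $(R,W)$ be interpolation data. Let $V$ be any real matrix of full column rank whose range contains that of $V_0$. Then the model (4.1) and its transfer function $\hat Z(s)$ have the following properties.*

*(i) $\hat Z(\infty)=Z(\infty)$, and $\hat Z(\lambda)Wr=Z(\lambda)Wr$ whenever $Rr=\lambda r$.*

*(ii) $\mathcal W(\hat X,\hat{\mathcal M})\succeq\xi\operatorname{diag}(\hat X,I)\succ0$, and the normalized port-Hamiltonian realization obtained from $\hat X$ has passivity radius at least $\xi/2$.*

*(iii) With $\kappa$ bounded as in (3.1),*
$$\max\Big\{\|Z-\hat Z\|_{H_2},\ \sqrt\xi\,\|Z-\hat Z\|_{H_\infty}\Big\}\le\frac{1+\kappa}{\sqrt{1-\theta}}\Big(\frac{\Gamma}{\sqrt\Xi}\Big)^{\theta}\,\varepsilon(R,W)^{1-\theta}.\tag{4.7}$$

*Proof.* A congruence of (3.2) with $\operatorname{diag}(V,I)$ gives
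$$\mathcal W(\hat X,\hat{\mathcal M}_\xi)\succeq\operatorname{diag}(c\,\hat C^{\mathsf T}\hat C,0).\tag{4.8}$$
By (2.1) and Lemma 1, this proves (ii) and shows that $\hat A$ is asymptotically stable. Integrating the leading block of (4.8) gives
$$\int_0^\infty e^{\xi t}\|\hat Ce^{\hat At}z\|^2dt\le c^{-1}z^{\mathsf T}\hat Xz\qquad\text{for all }z\in\mathbb R^{\hat n}.\tag{4.9}$$
So far we have not used the assumption on the range of $V$.

Now assume (4.3) and write $V_0=VE$. Multiplying (4.2) by $\hat X^{-1}V^{\mathsf T}X$ gives $\hat AE+\hat BW=ER$. Identity (4.4) therefore also holds for the reduced model, with $E$ in place of $V_0$, with the same $\Theta(s)$, and with
$$\hat B_\perp:=\hat B-EW^{\mathsf T}=\hat X^{-1}V^{\mathsf T}XB_\perp.$$
Since $\hat CE=CV_0$, the first terms of the two decompositions cancel in the difference:
$$Z(s)-\hat Z(s)=\big[C(sI-A)^{-1}B_\perp-\hat C(sI-\hat A)^{-1}\hat B_\perp\big]\,\Theta(s).\tag{4.10}$$
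The bracket is strictly proper and analytic in the right half plane, so (i) follows from Lemma 3.

To prove (iii), let $h(t):=Ce^{At}B_\perp$ and $\hat h(t):=\hat Ce^{\hat At}\hat B_\perp$, and define $\|h\|_\xi^2:=\int_0^\infty e^{\xi t}\|h(t)\|_F^2dt$. Since $A^{\mathsf T}Y+YA\preceq0$, identity (4.5) gives
$$\operatorname{tr}(B_\perp^{\mathsf T}YB_\perp)=\Gamma^2+\operatorname{tr}\big(V_0^{\mathsf T}(A^{\mathsf T}Y+YA)V_0\big)\le\Gamma^2.$$
Thus the residual obeys the same amplitude bound as $B$, regardless of the number and position of the points. Lemma 2 and (4.6) now yield
$$\|h\|_\xi^2=\operatorname{tr}(B_\perp^{\mathsf T}Q_\xi B_\perp)\le\frac1{1-\theta}\Big(\frac{\Gamma^2}{\Xi}\Big)^\theta\varepsilon(R,W)^{2(1-\theta)}.\tag{4.11}$$
Using (4.9), the projection inequality $XV\hat X^{-1}V^{\mathsf T}X\preceq X$ and (3.2), we also get
$$\|\hat h\|_\xi^2\le c^{-1}\operatorname{tr}(\hat B_\perp^{\mathsf T}\hat X\hat B_\perp)\le c^{-1}\operatorname{tr}(B_\perp^{\mathsf T}XB_\perp)\le\kappa^2\|h\|_\xi^2.$$
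Hence $\|h-\hat h\|_\xi\le(1+\kappa)\|h\|_\xi$. As $\Theta(\imath\omega)$ is unitary, (4.10) and the Cauchy–Schwarz inequality give
$$\|Z-\hat Z\|_{H_2}\le\|h-\hat h\|_\xi,\qquad\|Z-\hat Z\|_{H_\infty}\le\int_0^\infty\|h-\hat h\|_F\,dt\le\xi^{-1/2}\|h-\hat h\|_\xi.$$
Combining these with (4.11) proves (4.7). ∎

**Remark 2.** The theorem allows the range of $V$ to be enlarged freely. Including $(\lambda I-A)^{-1}Bv$ enforces $\hat Z(\lambda)v=Z(\lambda)v$, and including $X^{-1}(\lambda I-A^{\mathsf T})^{-1}C^{\mathsf T}v$ enforces $v^{\mathsf T}\hat Z(\lambda)=v^{\mathsf T}Z(\lambda)$. This holds at any complex $\lambda$ that is not an eigenvalue of $A$ or $\hat A$ [6]. With that proviso, further self-conjugate conditions, such as those of [2], cost at most one state each and leave (ii) and (iii) intact.

**Remark 3.** No method can guarantee $k+1$ prescribed finite conditions together with $\hat Z(\infty)=D$ at order $k$. Indeed, let $m=1$ and let $Z(s)-D$ vanish at $k$ of the points but not at the remaining one. A strictly proper function of degree at most $k$ with $k$ finite zeros vanishes identically, so the remaining condition fails.

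## 5 Choosing the projection

Theorem 4 reduces the selection of points to an unconstrained approximation problem, so any stability-preserving reduction method can be used for it.

**Corollary 1.** *Let $\mathcal M$ and $\xi$ be as in Theorem 4. Let $G(s)=D+C_G(sI-A_G)^{-1}B_G$ be a real, minimal, asymptotically stable model of order $k\le n$, not necessarily passive. Then there is a model of order $k$ that interpolates $Z(s)$ tangentially at the mirror images of the poles of $G(s)$, has passivity radius at least $\xi/2$, and satisfies (4.7) with $\|Z-G\|_{H_2}$ in place of $\varepsilon(R,W)$.*

*Proof.* Take $R:=-A_G^{\mathsf T}$ and $W:=B_G^{\mathsf T}$. The choice $K=C_G$ shows that $\varepsilon(R,W)\le\|Z-G\|_{H_2}$. Since $V_0$ has $k$ columns, we can choose $V$ with $k$ columns. ∎

In particular, $G(s)$ may be an $H_2$-optimal model.

The experiments in [2] compare the $H_\infty$ error with bounds based on the Hankel singular values $\sigma_1\ge\dots\ge\sigma_n$ of $Z(s)$. To obtain a bound in those terms we balance $X$ against the unshifted Gramian $P$, without prescribing interpolation conditions. Balancing a Riccati solution against a Lyapunov solution is an idea of [12].

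**Theorem 5.** *Let $\mathcal M$ and $\xi$ be as in Theorem 4 and let $k<n$. Then there is a model of order at most $k$, with feedthrough $D$ and passivity radius at least $\xi/2$, such that*
$$\|Z-\hat Z\|_{H_\infty}\le\frac{2\kappa}{\sqrt{1-\theta}}\Big(\frac\Gamma\Xi\Big)^\theta\sum_{j>k}\sigma_j^{1-\theta}.\tag{5.1}$$

*Proof.* By (3.2), $Q:=X/c$ satisfies $A^{\mathsf T}Q+QA+C^{\mathsf T}C+C_1^{\mathsf T}C_1=0$ for some matrix $C_1$. Thus $P$ and $Q$ are the Gramians of system (1.1) with the additional output $C_1x$. Let $\tau_1\ge\dots\ge\tau_n$ be the Hankel singular values of this extended system, and truncate its balanced realization to the states with $\tau_j>\tau_{k+1}$.

The $H_\infty$ error of balanced truncation is at most twice the sum of the distinct discarded values [7]. Dropping the additional output, we get $\|Z-\hat Z\|_{H_\infty}\le2\sum_{j>k}\tau_j$.

In balanced coordinates $X$ is diagonal, so the truncation has the form (4.1). The bound on the radius then follows from (4.8) and Lemma 1. If no state remains, it follows from $D^{\mathsf T}+D\succeq\xi I$.

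It remains to estimate $\tau_j$. There is a subspace of dimension $n-j+1$ on which $x^{\mathsf T}Q_0x\le\sigma_j^2\,x^{\mathsf T}P^{-1}x$. Take $x$ in this subspace with $x^{\mathsf T}P^{-1}x=1$. By (2.3), $x^{\mathsf T}Yx\le\operatorname{tr}(PY)\le\Gamma^2/\Xi$. Then (3.2) and Lemma 2 give
$$x^{\mathsf T}Qx\le\kappa^2x^{\mathsf T}Q_\xi x\le\frac{\kappa^2}{1-\theta}\Big(\frac\Gamma\Xi\Big)^{2\theta}\sigma_j^{2(1-\theta)}.$$
By the Courant–Fischer theorem, the right hand side bounds $\tau_j^2$. ∎

The full radius $\Xi/2$ can be reached by shifting the interpolant. This step changes the feedthrough and gives up exact interpolation.

**Corollary 2.** *Let $\mathcal M$ be minimal and strictly passive, and let $G(s)$ be as in Corollary 1. Suppose that $\|Z-G\|_{H_2}\le e^{-L}\,\Gamma/\sqrt\Xi$ with $L\ge27$. Then there is a model of order $k$ with passivity radius at least $\Xi/2$ and with $H_\infty$ error at most*
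$$4\,\Xi\Big(1+\frac{2\Gamma}{\Xi^2}\Big)^2\,\frac{\ln L}{L}.$$

*Proof.* Put $g:=\Gamma/\Xi^2$ and $\delta:=4\ln L/L$, so that $1/L\le\delta\le1/2$. Apply Corollary 1 with $\xi=(1-\delta)\Xi$, that is, with $\mu=\delta\Xi$. Since $1+\kappa\le(2+4g)/\delta^2$ and $e^{-\delta L}=L^{-4}\le\delta^4$, we obtain
$$\|Z-\hat Z\|_{H_\infty}\le\frac{2+4g}{\delta^2}\cdot\frac{g\,\Xi\,\delta^4}{\sqrt{\delta(1-\delta)}}\le(2g+4g^2)\mu.$$
Shifting $\hat{\mathcal M}_{-\mu}$ by $\Xi$ gives the passive model $\hat{\mathcal M}_\xi$. By Lemma 1, $\hat Z_{-\mu}(s)$ therefore has a realization with radius at least $\Xi/2$.

The maximum principle gives $\|Z_{-\mu}-\hat Z_{-\mu}\|_{H_\infty}\le\|Z-\hat Z\|_{H_\infty}$. By (2.3),
$$\|Z-Z_{-\mu}\|_{H_\infty}\le\frac\mu2+\int_0^\infty\frac{\mu t}2\,\Gamma e^{-\Xi t/2}dt=\Big(\frac12+2g\Big)\mu.$$
Adding the two errors gives $\|Z-\hat Z_{-\mu}\|_{H_\infty}\le(1+2g)^2\mu$. ∎

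## 6 Optimality of the exponent

We now show that the loss in the exponent is forced by the robustness requirement. In the example below, the impulse response follows a single exponential for a long time and is then cut off. The rate of that exponential is slightly too slow for a model with radius $\xi/2$.

**Theorem 6.** *Fix $0<\xi\le\Xi$, $\Gamma_0>0$ and an integer $k\ge1$, and let $\theta=\xi/\Xi$. There is a constant $c_*>0$ such that, for a sequence of values $\varepsilon\to0$, there exists a scalar strictly passive $Z(s)$ with optimal shift $\Xi$, amplitude at most $\Gamma_0$ and degree $O(\ln^2(1/\varepsilon))$, for which the following hold in both the $H_2$ and the $H_\infty$ norm.*

*(i) A strictly passive $G(s)$ of degree one satisfies $\|Z-G\|\le\varepsilon$.*

*(ii) Every model of order at most $k$ with passivity radius at least $\xi/2$ satisfies*
$$\|Z-\hat Z\|\ge c_*\,\frac{\varepsilon^{1-\theta}}{(\ln(1/\varepsilon))^{k+1}}.$$

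*Proof.* Let $\alpha:=\Xi/2$ and $\beta:=\xi/2$. For a large integer $\nu$, put
$$b:=\beta-\frac1\nu,\qquad d:=\alpha-b,\qquad\varepsilon:=e^{-\alpha\nu},\qquad a:=\frac{e^{-d\nu-\alpha^2}}{\nu}=\frac{e^{-1-\alpha^2}}{\nu}\,\varepsilon^{1-\theta}.$$
We assume $b\ge\beta/2$ and $\nu\ge2\alpha$, so that $1/\nu\le d<\alpha\le\nu/2$. Define
$$\psi(s):=\Big(\frac{\nu}{\nu+s+b}\Big)^{\nu^2},\qquad f(s):=a\,\frac{1-\psi(s)}{s+b},\qquad D:=\alpha-\inf_{\omega\in\mathbb R}\operatorname{Re}f(\imath\omega-\alpha),$$
and let $Z(s):=D+f(s)$.

*The optimal shift.* The singularity of $f$ at $-b$ is removable. Its only pole is $-\nu-b<-\alpha$, of order $\nu^2$. Hence $Z_\Xi(s)$ is asymptotically stable, and its real part on the imaginary axis has infimum zero. It is thus passive but not strictly passive. By (2.1), $Z(s)$ is strictly passive and its optimal shift is exactly $\Xi$.

*The amplitude.* The inequality $-\ln(1-x)\le x+x^2$ on $[0,\frac12]$ gives $\psi(-\alpha)\le e^{d\nu+\alpha^2}$. Therefore
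$$a|\psi(\imath\omega-\alpha)|\le\frac1\nu\cdot\frac{\nu-d}{|\nu-d+\imath\omega|},\qquad|f(\imath\omega-\alpha)|\le\frac{2}{\nu|\imath\omega-d|}.\tag{6.1}$$
In a minimal realization, define $Y_1$ by $x^{\mathsf T}Y_1x:=\int_0^\infty(y^2+\dot y^2)dt$, where $y(t):=Ce^{A_\Xi t}x$. Then $A_\Xi^{\mathsf T}Y_1+Y_1A_\Xi\preceq0$ and $y(0)^2=-2\int_0^\infty y\dot y\,dt\le x^{\mathsf T}Y_1x$. So $Y_1$ is feasible in (2.2).

For $x=B$ we have $y(0)=a$, and the Laplace transforms of $y$ and $\dot y$ are $f(s-\alpha)$ and $d\,f(s-\alpha)-a\psi(s-\alpha)$. By (6.1) and Parseval's identity,
$$\|y\|_{L_2}\le\sqrt{2/\nu},\qquad\|\dot y\|_{L_2}\le\alpha\sqrt{2/\nu}+1/\sqrt{2\nu}.$$
Hence $\Gamma\le\Gamma_0$ for large $\nu$.

*Statement (i).* Since $D\ge\alpha$, the function $G(s):=D+a/(s+b)$ is strictly passive. The inequality $\ln(1+x)\ge x-x^2/2$ gives $|\psi(\imath\omega)|\le e^{-b\nu+b^2/2}$, and so
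$$|Z(\imath\omega)-G(\imath\omega)|=\frac{a|\psi(\imath\omega)|}{|\imath\omega+b|}\le\frac{\varepsilon}{\nu|\imath\omega+b|}.$$
Both norms of $Z-G$ are therefore at most $\varepsilon$ for large $\nu$.

*Statement (ii).* We use the classical duality argument with a Blaschke product. By Lemma 1, the poles $\pi_j$ of $\hat Z(s)$, counted with multiplicity, have real part at most $-\beta$. The product $\varphi(s):=\prod_j(s+\pi_j)/(s-\bar\pi_j)$ has modulus one on the imaginary axis. For $\pi_j=-x+\imath z$ with $x\ge\beta$,
$$\Big|\frac{b+\pi_j}{b-\bar\pi_j}\Big|^2=\frac{(x-b)^2+z^2}{(x+b)^2+z^2}\ge\Big(\frac{\beta-b}{\beta+b}\Big)^2\ge\frac1{(\xi\nu)^2}.$$
There are at most $k$ factors and $\xi\nu\ge1$, so $|\varphi(b)|\ge(\xi\nu)^{-k}$.

Let $\mathcal E:=G-\hat Z$. The only pole of $\mathcal E(-s)\varphi(s)$ in the closed right half plane is $s=b$. The residue theorem gives
$$\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\mathcal E(-\imath\omega)\varphi(\imath\omega)}{(\imath\omega+b)^r}\,d\omega=\frac{a\,\varphi(b)}{(2b)^r}$$
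for $r=2$, and also for $r=1$ when $\mathcal E(\infty)=0$. If $\mathcal E(\infty)\ne0$, the $H_2$ norm of $\mathcal E$ is infinite. Since $\frac1{2\pi}\int|\imath\omega+b|^{-2}d\omega=1/(2b)$, we obtain in all cases
$$\|\mathcal E\|_{H_2}\ge\frac{a|\varphi(b)|}{\sqrt{2b}},\qquad\|\mathcal E\|_{H_\infty}\ge\frac{a|\varphi(b)|}{2b}.$$
Using $2b\le\xi$ and (i), we find in both norms
$$\|Z-\hat Z\|\ge\min(\xi^{-1},\xi^{-1/2})\,\frac{e^{-1-\alpha^2}\,\varepsilon^{1-\theta}}{\xi^k\,\nu^{k+1}}-\varepsilon.$$
Here $\nu=\ln(1/\varepsilon)/\alpha$ and $\varepsilon^\theta\nu^{k+1}\to0$. The subtracted term is thus negligible for large $\nu$, which proves (ii). ∎

**Remark 4.** In this example the best unconstrained $H_2$ error of order $k$ is at most $\varepsilon$. Also $\sigma_j\le\|Z-G\|_{H_\infty}\le\varepsilon$ for $j\ge2$ [7], so that $\sum_{j>k}\sigma_j^p\le\nu^2\varepsilon^p$ for every $p>0$. It follows that neither Corollary 1 nor Theorem 5 can hold with an exponent $p>1-\xi/\Xi$ and a constant depending only on $\xi$, $\Xi$, $\Gamma_0$ and $k$. This applies to every reduction method, interpolatory or not. For $\xi=\Xi$ it excludes every positive exponent.

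## 7 Concluding remarks

For strictly passive systems and $0<\xi<\Xi$, the passivity radius $\xi/2$ of parameterized interpolation can be combined with free interpolation points in the right half plane and with an a priori error bound. Over systems of bounded amplitude, keeping the fraction $\theta$ of the optimal radius turns an unconstrained $H_2$ error $\varepsilon$ into $\varepsilon^{1-\theta}$ in the worst case, up to logarithmic factors.

The upper and lower bounds agree in the exponent but not in the powers of $\ln(1/\varepsilon)$. In particular, the exact logarithmic rate at $\xi=\Xi$ remains open. The construction requires one Riccati equation of order $n$, and we have not studied its numerical behavior on large-scale problems.
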